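# Protein Threading by Linear Programming: A Cubic-Size Formulation That Implies All Clique Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Xu proved that the linear program used by the threading program RAPTOR implies every clique inequality on its singleton variables $x$. For the pairwise variables $y$, they proved this for cliques of size two. We treat cliques of every size on both kinds of variables. The original constraints can violate such inequalities by a factor linear in the number of cores, so a stronger program is needed. For $M$ cores, $N$ positions per core and any contact graph, we show that an explicit linear program of size $O(M^3N^3)$ implies all clique inequalities and all odd hole inequalities. The proof applies to pairs of arcs on a path in any acyclic network. The size is optimal in the worst case. For complete contact graphs with $N\ge M\ge3$ and any fixed $\varepsilon>0$, every linear relaxation that bounds all $y$-clique sums by $3/2-\varepsilon$ has $\Omega(M^3N^3)$ inequalities.

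**Keywords:** Protein Threading, Clique Inequality, Cutting Plane, Extended Formulation, Quadratic Shortest Path

## 1 Introduction and Previous Work

Protein threading predicts the fold of a sequence by placing the conserved segments, or *cores*, of a known template along it. The score depends on the position of each core and on the positions of each pair of cores in contact. With pairwise scores and variable gaps, finding the best placement is NP-hard [Lathrop, 1994]. The program RAPTOR [Xu *et al.*, 2003] solves the problem as an integer program, and [Xu *et al.*, 2004] studies which standard cutting planes its linear relaxation already contains.

We first recall the model. After a fixed offset is subtracted from the positions of each core, an *alignment* is a nondecreasing map $p:\{1,\dots,M\}\to\{1,\dots,N\}$. The *contact graph* has the cores as vertices, and its edge set $E$ contains every pair $(i,i+1)$. The variable $x_{i,a}$ indicates that $p(i)=a$. For $(i,j)\in E$ with $i<j$, and for $a\le b$, the variable $y_{(i,a)(j,b)}$ indicates that $p(i)=a$ and $p(j)=b$. The relaxation is

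$$\sum_a x_{i,a}=1\quad\text{for all } i,\tag{1}$$

$$\sum_{b\ge a}y_{(i,a)(j,b)}=x_{i,a},\qquad \sum_{a\le b}y_{(i,a)(j,b)}=x_{j,b}\quad\text{for all }(i,j)\in E,\tag{2}$$

$$x\ge0,\qquad y\ge 0.\tag{3}$$

**Definition 1.** *Two variables conflict if no alignment sets both to 1. The graph $G$ has all $x$ and $y$ variables as vertices and the conflicting pairs as edges. A clique inequality bounds the sum over a clique of $G$ by 1. An odd cycle inequality bounds the sum over a cycle of length $2k+1$ by $k$. An $x$-clique contains only $x$ variables, and a $y$-clique only $y$ variables.*

The main theorem of [Xu *et al.*, 2004] states that (1)–(3) imply every $x$-clique inequality. That paper also shows that the $x$ variables induce no odd hole (a chordless odd cycle of length at least five), and that $y$-clique inequalities with two terms are implied. It leaves larger $y$-cliques aside.

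The $x$ variables are now well understood. Alignments are paths in a network, and their convex hull in the $x$ variables has a compact description [Andonov *et al.*, 2004, Yanev *et al.*, 2008]. For the $y$ variables, models of structure alignment use cliques whose members all share one aligned pair; see, for example, [Wohlers *et al.*, 2011].

Several general methods reach arbitrary cliques. In any graph on $n$ vertices, all clique and odd hole inequalities follow from a polynomial-size *semidefinite* program [Lovász & Schrijver, 1991]. All clique inequalities also follow from a linear program of size $n^{O(\log n)}$ [Yannakakis, 1991, Aprile & Faenza, 2018]. For threading, conflicts are defined by a bounded number of comparisons. Combining [Alon *et al.*, 2005] with the recursion of [Bousquet *et al.*, 2014] therefore gives a polynomial size, with an exponent governed by a Ramsey-type constant.

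We determine the worst-case size up to a constant factor when $N\ge M$, and we show that a standard relaxation attains it. This relaxation multiplies the flow constraints by at most two arc variables, following [Sherali & Adams, 1990]. It has size $O(M^3N^3)$. For every contact graph it implies all clique inequalities of $G$ (Theorem 1) and all odd cycle inequalities of $G$ (Theorem 2). For complete contact graphs with $N\ge M\ge3$, every linear relaxation implying the $y$-clique inequalities has size $\Omega(M^3N^3)$ (Theorem 3).

The closest precedent we know for the main step comes from quantum foundations. For two parties, the no-signalling equations imply all clique inequalities on their joint outcomes. This was observed by Cabello, Severini and Winter and is also proved in [Fritz *et al.*, 2013]. In our terms, it is the case of Lemma 5 in which each network is a series of bundles of parallel arcs. To reach arbitrary networks we use a piercing theorem of [Gyárfás & Lehel, 1970].

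Section 2 shows why (1)–(3) must be strengthened, defines the new program, and proves Theorems 1 and 2. Section 3 proves the lower bound. Section 4 lists the remaining questions.

## 2 Theoretical Analysis

We begin with examples for the original constraints. We then handle cliques in a simple case, where the two halves of each pairwise variable lie in separate networks, and reduce the general case to it.

### 2.1 Cuts Missed by the Original Constraints

Take two alignments $p,q$ and average their vectors. Suppose an edge $(i,j)$, $i<j$, satisfies $p(i)\le q(j)$ and $q(i)\le p(j)$. On that edge we may put the two weights $1/2$ on $(p(i),q(j))$ and $(q(i),p(j))$ instead. This *swap* preserves (1)–(3).

**Proposition 1.** *(a) If $N\ge3$ and $E$ contains an edge $(i,j)$ with $j\ge i+2$, then some solution of (1)–(3) violates a clique inequality with three terms.*

*(b) If $M=2m$ and $N\ge m\ge2$, then for some contact graph of maximum degree at most three, a solution of (1)–(3) has a $y$-clique sum of at least $M/4$.*

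*Proof.* (a) Let $p$ equal 1 before core $j$, 2 at $j$, and 3 after $j$. Define $q$ in the same way with $i$ in place of $j$. Swap on $(i,j)$. The variables $y_{(i,2)(j,2)}$, $x_{i+1,1}$ and $x_{i+1,3}$ conflict pairwise, and each equals $1/2$.

(b) Use the consecutive edges and the edges $(k,m+k)$ for $1\le k\le m$. Put $p(k)=k$, $p(m+k)=m$, $q(k)=1$ and $q(m+k)=k$. Swap on all edges $(k,m+k)$. Each of the $m$ variables $y_{(k,k)(m+k,k)}$ then equals $1/2$. For $k<l$, core $l$ at position $l$ conflicts with core $m+k$ at position $k$, so these variables form a clique. ∎

Odd holes also occur. Let the contact graph be a five-cycle, let $N=10$, put $p(i)=2i-1$ and $q(i)=2i$, and swap on every edge. The five variables placing core $i$ at $q(i)$ and core $i+1$ at $p(i+1)$, with indices modulo 5, form a hole of weight $5/2$.

### 2.2 The Triple Formulation

A *network* $D=(V,A)$ is a finite acyclic digraph with distinct nodes $s,t$, in which every node and arc lies on an $s$–$t$ path. A *path* always means an $s$–$t$ path, viewed as a set of arcs. A *flow of value $\lambda$* is a nonnegative arc vector that is conserved at all other nodes and sends $\lambda$ units out of $s$. Equivalently, it is a nonnegative combination of path incidence vectors $\chi^P$ whose coefficients sum to $\lambda$.

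For nodes, write $\alpha\le\beta$ if $\beta$ is reachable from $\alpha$, allowing $\alpha=\beta$. For arcs, write $e\prec f$ if $\mathrm{head}(e)\le\mathrm{tail}(f)$, and $e\preceq f$ if $e\prec f$ or $e=f$. Two arcs *conflict* if they are incomparable in the partial order $\preceq$. A set of arcs lies on a path exactly when it is a chain.

**Definition 2.** *The vertices of $G(D)$ are the chains with one or two arcs. Two of them are adjacent if their union is not a chain.*

**Definition 3.** *The triple formulation of $D$ has a variable $z_S$ for every set $S$ of at most three arcs. Its constraints are*

$$z_\emptyset=1,\qquad z_S=0\ \text{ if } S\text{ is not a chain},\tag{4}$$

$$(z_{S\cup\{e\}})_{e\in A}\ \text{ is a flow of value } z_S\quad\text{whenever } |S|\le2.\tag{5}$$

We write $z(e)$, $z(e,f)$ and $z(e,f,g)$ for the variables of the corresponding sets, with repeated arcs allowed. There are $O(|A|^3)$ variables and constraints. Each path $P$ gives a solution, with $z_S=1$ if $S\subseteq P$ and $z_S=0$ otherwise.

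A *directed cut* is a set of arcs that meets every path exactly once. For a directed cut $W$ and $|S|\le 2$, constraint (5) gives

$$\sum_{w\in W}z_{S\cup\{w\}}=z_S.\tag{6}$$

For threading, use the grid with nodes $(i,a)$, $0\le i\le M$, $1\le a\le N$, source $(0,1)$ and sink $(M,N)$. It has horizontal arcs $e_{i,a}$ from $(i-1,a)$ to $(i,a)$ and vertical arcs from $(i,a)$ to $(i,a+1)$. Its paths correspond to the alignments. Set

$$x_{i,a}=z(e_{i,a}),\qquad y_{(i,a)(j,b)}=z(e_{i,a},e_{j,b}).\tag{7}$$

For each $i$, the arcs $e_{i,a}$ form a directed cut. Hence (4), (5) and (7) imply (1)–(3). This program has size $O(M^3N^3)$, and $G$ is an induced subgraph of $G(D)$. Forbidding a position for a core only adds an equation $x_{i,a}=0$, so Theorems 1 and 2 also cover restricted position sets.

### 2.3 Clique Inequalities

We prepare three lemmas. The first finds a directed cut that separates the two arcs of every member of a clique. A vertex of $G(D)$ is written $\{u,v\}$ with $u\preceq v$, where $u=v$ is allowed.

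**Lemma 1.** *Let $K$ be a nonempty clique of $G(D)$. There is a directed cut $W$ such that $u\preceq w\preceq v$ whenever $w\in W$, $\{u,v\}\in K$ and $\{u,v,w\}$ is a chain. Moreover, $u\in W$ for every one-arc member $\{u\}$ of $K$.*

*Proof.* Let $U$ be the set of nodes $\alpha$ with $\alpha\le\mathrm{tail}(u)$ for some $\{u,v\}\in K$. Then $s\in U$, $t\notin U$, and no arc enters $U$. So the set $W$ of arcs leaving $U$ is a directed cut.

For $\{u,v\}\in K$ we have $\mathrm{head}(v)\notin U$. Otherwise $u\preceq v\prec u'\preceq v'$ for some member $\{u',v'\}$. This contradicts acyclicity if the two members are equal, and adjacency if they are different. In particular, one-arc members lie in $W$.

Now let $w\in W$. The relation $w\prec u$ would put $\mathrm{head}(w)$ in $U$, and $v\prec w$ would put $\mathrm{head}(v)$ in $U$. Both are impossible, which proves the lemma. ∎

For a path $P$ and any arc $u$, let $I_P(u)$ be the set of arcs of $P$ that equal $u$ or conflict with $u$.

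**Lemma 2.** *The set $I_P(u)$ is a nonempty interval of consecutive arcs of $P$, and it equals $\{u\}$ if $u\in P$. If $u$ and $u'$ conflict, then $I_P(u)$ and $I_P(u')$ intersect.*

*Proof.* Let $\alpha(u)$ be the last node of $P$ with $\alpha(u)\le\mathrm{tail}(u)$. Let $\beta(u)$ be the first node of $P$ with $\mathrm{head}(u)\le\beta(u)$. By acyclicity, $\alpha(u)$ comes strictly before $\beta(u)$.

The arcs $e\in P$ with $e\prec u$ are those before $\alpha(u)$, and the arcs with $u\prec e$ are those after $\beta(u)$. Thus $I_P(u)$ consists of the arcs between these two nodes. This proves the first sentence.

If the intervals of $u$ and $u'$ are disjoint, we may assume $\beta(u)\le\alpha(u')$. Then $\mathrm{head}(u)\le\mathrm{tail}(u')$, so the arcs do not conflict. ∎

We will use the Helly property: pairwise intersecting intervals of a finite linearly ordered set have a common element. The next lemma is due to [Gyárfás & Lehel, 1970]. A proof is included for completeness.

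**Lemma 3.** *Let $P,Q$ be finite nonempty linearly ordered sets, and let $I_k\subseteq P$ and $J_k\subseteq Q$ be nonempty intervals. Suppose that for all $k,l$, either $I_k$ meets $I_l$ or $J_k$ meets $J_l$. Then there are $e\in P$ and $f\in Q$ such that every $k$ has $e\in I_k$ or $f\in J_k$.*

*Proof.* Call $\{k,l\}$ *separated* if $J_k\cap J_l=\emptyset$. For such a pair, $I_k\cup I_l$ is an interval.

Suppose these unions were disjoint for two separated pairs $\{k,l\}$ and $\{k',l'\}$. Then each of $J_{k'},J_{l'}$ would meet both $J_k$ and $J_l$. Both would contain the last element of the earlier of $J_k,J_l$, contradicting $J_{k'}\cap J_{l'}=\emptyset$.

By the Helly property, some $e\in P$ lies in all these unions. The indices $k$ with $e\notin I_k$ then contain no separated pair, so their intervals $J_k$ share an element $f$. ∎

We can now treat the simple case of two separate networks.

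**Definition 4.** *Let $D_1,D_2$ be networks with arc sets $A_1,A_2$. A set $K\subseteq A_1\times A_2$ is exclusive if, for any two distinct members $(u,v)$ and $(u',v')$, either $u$ conflicts with $u'$ or $v$ conflicts with $v'$.*

**Lemma 4.** *If $K$ is an inclusion-maximal exclusive set, then $|K\cap(P\times Q)|=1$ for every path $P$ of $D_1$ and every path $Q$ of $D_2$.*

*Proof.* The intersection has at most one element, because arcs on one path do not conflict. Suppose it is empty.

Write the members of $K$ as $(u_k,v_k)$, and put $I_k=I_P(u_k)$ and $J_k=I_Q(v_k)$. By Lemmas 2 and 3, there is $(e,f)\in P\times Q$ such that

$$e\in I_k\quad\text{or}\quad f\in J_k\qquad\text{for every }k.\tag{8}$$

Since $(e,f)\notin K$ and $K$ is maximal, some member $(u_0,v_0)$ conflicts with $(e,f)$ in neither coordinate. By (8), $u_0=e$ or $v_0=f$. By symmetry, assume $u_0=e$. Then $v_0\notin Q$. So $f$ neither equals nor conflicts with $v_0$, that is, $f\notin J_0$.

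Split the indices $k$ for which $u_k$ does not conflict with $e$ into

$$F_0=\{k:u_k=e\},\qquad F_1=\{k:e\notin I_k\}.$$

The intervals $J_k$ with $k\in F_0\cup F_1$ intersect pairwise. There are two cases.

1. If $k,l\in F_1$, then both intervals contain $f$, by (8).
2. If $k\in F_0$ and $l\in F_0\cup F_1$ is different from $k$, then $u_k=e$ does not conflict with $u_l$. Hence $v_k$ conflicts with $v_l$, and Lemma 2 applies.

Let $f'$ be a common element of these intervals. Since $f'\in J_0$, we have $f'\ne f$.

No $v_k$ with $k\in F_0\cup F_1$ lies on $Q$. For $k\in F_0$, this holds because $K$ misses $P\times Q$. For $k\in F_1$, the interval $J_k$ contains the two arcs $f$ and $f'$, whereas $v_k\in Q$ would give $J_k=\{v_k\}$.

Therefore $f'$ conflicts with $v_k$ for every $k\in F_0\cup F_1$. For every other $k$, the arc $e$ conflicts with $u_k$. So $(e,f')$ can be added to $K$, which contradicts maximality. ∎

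Lemma 4 says that each exclusive set extends to one whose inequality is an equation on all pairs of paths. Equations are preserved by linear combinations, even when some coefficients are negative. This gives the next lemma, in which $Z(K)$ denotes the sum of the entries indexed by $K$.

**Lemma 5.** *Let $Z$ be an $A_1\times A_2$ matrix whose columns are flows in $D_1$ and whose rows are flows in $D_2$. Let $W_1,W_2$ be directed cuts of $D_1,D_2$. Then $Z(K)\le Z(W_1\times W_2)$ for every exclusive set $K$.*

*Proof.* Let $\Pi_i$ be the orthogonal projection onto the span of the path vectors of $D_i$. The hypothesis gives $Z=\Pi_1Z\Pi_2$. Expanding this product, we obtain real numbers $\lambda_{PQ}$ with

$$Z=\sum_{P,Q}\lambda_{PQ}\,\chi^P(\chi^Q)^{\mathsf T}.$$

Extend $K$ to a maximal exclusive set $K^*$. Since $Z\ge0$, Lemma 4 gives

$$Z(K)\le Z(K^*)=\sum_{P,Q}\lambda_{PQ}=Z(W_1\times W_2).\qquad∎$$

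**Theorem 1.** *For every network $D$, constraints (4)–(5) imply all clique inequalities of $G(D)$. In particular, for every contact graph, the threading program (4), (5), (7) implies all clique inequalities on the $x$ and $y$ variables.*

*Proof.* Let $K$ be a nonempty clique, take $W$ from Lemma 1, and fix $w\in W$.

The arcs $A_1=\{e:e\preceq w\}$ form a network $D_1$ from $s$ to $\mathrm{head}(w)$. The arcs $A_2=\{f:w\preceq f\}$ form a network $D_2$ from $\mathrm{tail}(w)$ to $t$. An arc lying between two arcs of $A_i$ in the order $\preceq$ also belongs to $A_i$. So two arcs of $A_i$ conflict in $D_i$ exactly when they conflict in $D$. The set $\{w\}$ is a directed cut of both networks.

Define $Z(e,f)=z(e,w,f)$ for $e\in A_1$ and $f\in A_2$. For fixed $f$, the flow $(z(e,w,f))_{e\in A}$ has value $z(w,f)$, and its entry at $w$ is also $z(w,f)$. Thus every path with a positive coefficient in its decomposition contains $w$. Its restriction to $A_1$ is therefore a flow in $D_1$. In the same way, each row of $Z$ is a flow in $D_2$.

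Let $K_w$ be the set of pairs $(u,v)$ such that $\{u,v\}\in K$ and $\{u,v,w\}$ is a chain. Lemma 1 gives $K_w\subseteq A_1\times A_2$. Two distinct members $(u,v),(u',v')$ satisfy $u\preceq w\preceq v'$ and $u'\preceq w\preceq v$. Their conflict must therefore be between $u$ and $u'$ or between $v$ and $v'$. So $K_w$ is exclusive, and (4) and Lemma 5 give

$$\sum_{\{u,v\}\in K}z(u,w,v)=Z(K_w)\le Z(w,w)=z(w).$$

Summing over $w$ and using (6) on both sides,

$$\sum_{\{u,v\}\in K}z(u,v)=\sum_{w\in W}\ \sum_{\{u,v\}\in K}z(u,w,v)\le\sum_{w\in W}z(w)=1.\qquad∎$$

### 2.4 Odd Hole Inequalities

The same program contains the second family of cuts considered in [Xu *et al.*, 2004]. The last step of the proof is the familiar derivation of cycle inequalities from triangle inequalities [Barahona & Mahjoub, 1986].

**Theorem 2.** *For every network $D$, constraints (4)–(5) imply all odd cycle inequalities of $G(D)$, and hence all odd hole inequalities.*

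*Proof.* Let $S_1,\dots,S_r$ be a cycle with $r=2k+1$, and read indices modulo $r$. Choose arcs $e_i,e_i'\in S_i$ such that $e_{i-1}$ conflicts with $e_i'$.

No entry of a flow exceeds its value, so $z_{S_i}\le z(e_i,e_i')$. By Lemma 1, the arcs $e_{i-1}$ and $e_i'$ lie in a common directed cut. Hence (6) gives $z(e_i,e_i')+z(e_i,e_{i-1})\le z(e_i)$. With $d(e,f)=z(e)+z(f)-2z(e,f)$, we obtain

$$\sum_{i=1}^r z_{S_i}\le\frac12\sum_{i=1}^r d(e_{i-1},e_i).\tag{9}$$

Given any arcs $e,f,g$, choose directed cuts $W_1\ni e$, $W_2\ni f$ and $W_3\ni g$. By (6), the numbers $z(w_1,w_2,w_3)$ form a probability distribution on $W_1\times W_2\times W_3$. Consider the indicators of $w_1=e$, $w_2=f$ and $w_3=g$. For each two of them, $d$ is the probability that they differ, and $c=1-d$ is the probability that they agree. It follows that

$$d(e,g)\le c(e,f)+c(f,g),\qquad c(e,g)\le d(e,f)+c(f,g).$$

By induction, $\sum_{i=1}^j c(e_{i-1},e_i)$ is at least $c(e_0,e_j)$ for odd $j$, and at least $d(e_0,e_j)$ for even $j$. For $j=r$ it is at least $c(e_0,e_0)=1$. The right side of (9) is thus at most $(r-1)/2=k$. ∎

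These theorems also give a separation routine for branch-and-cut. If a rational point $(x^*,y^*)$ violates a clique or odd cycle inequality, then (4), (5), (7) are infeasible with $(x,y)=(x^*,y^*)$. A Farkas certificate can be found in polynomial time, and it yields a valid inequality in $x,y$ that cuts off the point. This inequality need not itself be a clique or cycle inequality.

The theorems also cover contact map overlap and distance matrix alignment. For those problems, take $D$ to be the usual alignment grid, with one diagonal arc for each pair of residues that may be matched.

## 3 Efficiency of the Formulation

We now show that the cubic size cannot be reduced for complete contact graphs with $N\ge M$.

**Definition 5.** *A linear relaxation with $r$ inequalities is a polyhedron, defined by $r$ inequalities and any number of equations, together with an affine map to the $(x,y)$-space. The image of the polyhedron must contain the vector of every alignment.*

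The proof uses the factorization method of [Yannakakis, 1991] and a signed weighting of the slack matrix, as in [Rothvoss, 2017]. The idea of placing a small gap instance at random comes from [Chan *et al.*, 2016].

Throughout this section the contact graph is complete, $N\ge M\ge3$, and $0<\varepsilon\le1/2$. The symbol $C_\varepsilon$ denotes positive constants that depend only on $\varepsilon$ and may change between occurrences.

### 3.1 Random Alignments and Cliques

Put $m=\lfloor M/3\rfloor$ and $L=\lfloor N/3\rfloor\ge m$. For $j=1,2,3$, define a block of cores and a window of positions by

$$B_j=\{(j-1)m+1,\dots,jm\},\qquad \Lambda_j=\{(j-1)L+1,\dots,jL\}.$$

Choose $\alpha_j\in[0,L/2)$ and $\beta_j\in[0,1/2)$ uniformly and independently. Set

$$p\big((j-1)m+1+k\big)=(j-1)L+1+\lfloor\alpha_j+\beta_jk\rfloor\qquad(0\le k<m),$$

and place any remaining cores at $N$. This is an alignment that maps $B_j$ into $\Lambda_j$, and its three blocks are independent. For cores $i,i'$ in one block and any positions $a,a'$,

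$$\Pr[p(i)=a,\ p(i')=a']\le\frac{8}{L(1+|i-i'|)}.\tag{10}$$

Indeed, for $i=i'$ the probability is at most $2/L$. Otherwise the event confines $(\alpha_j,\beta_j)$, which has density $4/L$, to a parallelogram of area $1/|i-i'|$.

Independently of $p$, choose a uniform triple $\tau=(i_1,i_2,i_3)\in B_1\times B_2\times B_3$ and independent uniform signs $\sigma(1),\dots,\sigma(N)\in\{\pm1\}$. For each $(j,j')\in\{(1,2),(2,3),(3,1)\}$, take all $y$ variables that place $i_j$ at a position of sign $+1$ in $\Lambda_j$ and $i_{j'}$ at a position of sign $-1$ in $\Lambda_{j'}$. Call the resulting set $K(\tau,\sigma)$. Any two of its members place some core at different positions, so it is a $y$-clique.

Define

$$\gamma=\sum_{j<j'}\sigma(p(i_j))\,\sigma(p(i_{j'})),\qquad \omega=\gamma-1-\varepsilon.$$

With probability $1/4$ the three signs agree. Then $\gamma=3$, and the sum over $K(\tau,\sigma)$ at $p$ is 0. Otherwise $\gamma=-1$ and the sum is 1. In both cases the sum is $(3-\gamma)/4$. We also have $\mathbb E\gamma=0$ and $\mathbb E\gamma^2=3$.

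### 3.2 The Lower Bound

We need one case of Bonami's hypercontractive inequality: a polynomial $\Phi$ of degree at most two in independent uniform signs satisfies $\|\Phi\|_{14}\le13\,\|\Phi\|_2$ [O'Donnell, 2014, Theorem 9.21].

**Lemma 6.** *Let $\varphi$ be any function from the support of $p$ to $[0,1]$. Then*

$$\mathbb E_{\tau,\sigma}\max\{0,\ \mathbb E_p[\varphi(p)\,\omega]\}\le\frac{C_\varepsilon}{m^3L^3}.$$

*Proof.* We may assume $\mu=\mathbb E\varphi>0$. Let $\rho$ be the distribution $\rho(p)=\varphi(p)\Pr(p)/\mu$.

For an integer $h\ge-1$, call a position $a$ *$h$-heavy* for core $i$ if $\rho(p(i)=a)\ge2^{-h}$. Each core has at most $2^h$ such positions. Let $H_h(\tau)$ be the event that all three cores of $\tau$ are at $h$-heavy positions, and put

$$T_h=\{\tau:\rho(H_h(\tau))>\varepsilon/4\}.$$

These sets increase from $T_{-1}=\emptyset$ and eventually contain all triples.

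*Step 1: for $h\ge0$ we have $\mu|T_h|\le C_\varepsilon2^{6h}/L^3$.*

Assume $T=T_h$ is nonempty, and let $T(p)=\{\tau\in T:p\in H_h(\tau)\}$. The $\rho$-mean of $|T(p)|$ exceeds $\varepsilon|T|/4$, and $|T(p)|\le|T|$. Hence, with $\rho$-probability at least $\varepsilon/8$,

$$g:=|T(p)|\ge\varepsilon|T|/8.\tag{11}$$

For an ordered list of six triples from $T$, let $d_j$ be the difference between their largest and smallest $j$th coordinates. Call the list *wide* if $\prod_{j=1}^3(1+d_j)\ge\varepsilon|T|/16$.

Suppose (11) holds. Let $l_j$ be the least integer such that at least $g/12$ members of $T(p)$ have $j$th coordinate at most $l_j$. Let $r_j$ be the greatest integer such that at least $g/12$ members have $j$th coordinate at least $r_j$. Fewer than $g/12$ members lie strictly beyond each of these six bounds. So the box $\prod_j[l_j,r_j]$ contains more than $g/2$ integer points. Choosing one member at or beyond each bound gives at least $(g/12)^6$ wide lists inside $T(p)$.

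Now fix a wide list. If it lies inside $T(p)$, then in each block its two extreme cores are at $h$-heavy positions. By (10) and the independence of the blocks, the probability of this under the original distribution is at most

$$\prod_{j=1}^3\frac{8\cdot2^{2h}}{L(1+d_j)}\le\frac{2^{13+6h}}{\varepsilon|T|L^3}.$$

Under $\rho$ it is at most $1/\mu$ times as large. Comparing the two estimates for the expected number of wide lists inside $T(p)$ gives

$$\frac\varepsilon8\left(\frac{\varepsilon|T|}{96}\right)^6\le|T|^6\,\frac{2^{13+6h}}{\varepsilon\mu|T|L^3}.$$

This proves Step 1.

*Step 2: if $h\ge-1$ and $\tau\notin T_h$, then $\Pr_\sigma[\mathbb E_\rho\,\omega>0]\le C_\varepsilon2^{-7h}$.*

Write $\gamma=\gamma'+\gamma''$, where $\gamma'$ keeps the products in which both cores are at $h$-heavy positions. On $H_h(\tau)$ we have $\gamma'\le3$. Elsewhere at most one product is kept, so $\gamma'\le1$. Thus $\mathbb E_\rho\gamma'\le1+\varepsilon/2$ for every $\sigma$.

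The function $\Phi(\sigma)=\mathbb E_\rho\gamma''$ is a linear combination of monomials $\sigma(a)\sigma(b)$ with $a\in\Lambda_j$, $b\in\Lambda_{j'}$ and $j<j'$. These monomials are distinct because the windows are disjoint. Each coefficient is a probability $\rho(p(i_j)=a,\ p(i_{j'})=b)$ in which at least one position is not $h$-heavy. The coefficients therefore lie in $[0,2^{-h}]$, and they sum to at most 3. Hence $\|\Phi\|_2^2\le3\cdot2^{-h}$.

The event $\mathbb E_\rho\,\omega>0$ forces $\Phi>\varepsilon/2$. By the inequalities of Markov and Bonami, its probability is at most $(26/\varepsilon)^{14}(3\cdot2^{-h})^7$. This proves Step 2.

Finally, $\mathbb E_p[\varphi\,\omega]=\mu\,\mathbb E_\rho\,\omega\le2\mu$. Apply Step 2 with $h-1$ to each triple in $T_h\setminus T_{h-1}$, and then apply Step 1. The quantity in the lemma is at most

$$\frac{2\mu}{m^3}\sum_{h\ge0}|T_h|\,C_\varepsilon2^{-7(h-1)}\le\frac{C_\varepsilon}{m^3L^3}\sum_{h\ge0}2^{-h}.\qquad∎$$

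**Theorem 3.** *For every $\varepsilon\in(0,1/2]$ there is $c_\varepsilon>0$ with the following property. Let the contact graph be complete and let $N\ge M\ge3$. If a linear relaxation with $r$ inequalities bounds every $y$-clique sum by $3/2-\varepsilon$, then $r+1\ge c_\varepsilon M^3N^3$.*

*Proof.* The slack of the bound for $K(\tau,\sigma)$ at the alignment $p$ is

$$\Delta(\tau,\sigma,p)=\frac{3+\gamma}{4}-\varepsilon\in[0,3/2].$$

On the polyhedron, Farkas' lemma expresses the slack of each valid inequality as a nonnegative combination of the $r$ defining slacks and the constant 1. Fix a preimage of each alignment and evaluate there. This gives nonnegative functions $\psi_k,\varphi_k$ with

$$\Delta(\tau,\sigma,p)=\sum_{k=0}^r\psi_k(\tau,\sigma)\,\varphi_k(p).$$

Discard the terms in which $\varphi_k$ vanishes on the support of $p$. Rescale the others so that $\varphi_k$ has maximum 1 there. Then $\psi_k\le3/2$, and Lemma 6 yields

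$$\mathbb E[\omega\Delta]\le\frac32\,(r+1)\,\frac{C_\varepsilon}{m^3L^3}.$$

On the other hand, $\mathbb E\gamma=0$ and $\mathbb E\gamma^2=3$ give

$$\mathbb E[\omega\Delta]=\frac34-(1+\varepsilon)\left(\frac34-\varepsilon\right)=\frac\varepsilon4+\varepsilon^2.$$

Since $m\ge M/5$ and $L\ge N/5$, the theorem follows. ∎

Taking $\varepsilon=1/2$ and combining with Theorem 1 gives the exact order of growth.

**Corollary 1.** *For complete contact graphs and $N\ge M\ge3$, the least number of inequalities in a linear relaxation that implies all clique inequalities of $G$ is $\Theta(M^3N^3)$.*

In particular, the version of Definition 3 with pairs of arcs in place of triples, which has size $O(M^2N^2)$, does not imply all $y$-clique inequalities in general.

## 4 Conclusion

The analysis of [Xu *et al.*, 2004] shows that clique and odd hole cuts on the $x$ variables add nothing to the RAPTOR relaxation. For the triple formulation, the same statement holds for the whole conflict graph, with any contact graph and cliques of any size. Some strengthening is necessary as soon as $N\ge3$ and two nonconsecutive cores are in contact. For complete contact graphs with $N\ge M\ge 3$, the size used here is optimal up to a constant factor.

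These results concern the strength and size of relaxations. We do not claim that the triple formulation is integral, and we have not tested it on protein data. It remains open how small a relaxation with the same guarantee can be for contact graphs of bounded degree. We also do not know whether a fixed number of arc factors suffices for scores that couple three cores at a time.
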